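# Compressed Sensing with Basis Mismatch: The Exact Saturation Threshold for General Sampling Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under Basis Mismatch (BM), the Bayesian Mean Square Error (BMSE) of a sparse estimator typically stops decreasing as the noise vanishes. We determine the measurement rate below which this saturation is unavoidable for structured BM. The source is Bernoulli–Gaussian with density $\rho$, the sensing matrix is Gaussian, and each atom of a shift-invariant dictionary is perturbed independently through $p$ unknown parameters. The atoms must depend piecewise analytically on these parameters and, with their first two derivatives, satisfy upper frame bounds. No separation, incoherence or smallness of the mismatch is assumed. The critical number of measurements per sample is

$$d=\inf_B\{1-|B|+r(B)\}.$$

Here $B$ ranges over frequency bands, and $r(B)$ is the rank per site of the active atoms and their first derivatives in long finite blocks, after filtering to $B$. Below $d$, every estimator saturates, even with known support. Above $d$, the signal BMSE vanishes with the noise, and the amplitude BMSE tends to its value for noiseless uncompressed samples. That value is zero if $(p+1)\rho<1$ and the atoms satisfy a linear independence condition. For pulses delayed by less than half a grid step, and fewer measurements than samples, the amplitude threshold is $2\rho$ for the sinc and Gaussian kernels. With B-splines of positive degree, the amplitudes saturate at every rate and every density. The main tool is a formula for the dimension of the span of independent random translates.

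## I. INTRODUCTION

Compressed Sensing (CS) recovers a signal from few measurements when it is sparse in a known dictionary [2]. In practice the dictionary is known only approximately, and the error of standard estimators then levels off at high signal-to-noise ratio [3].

Bernhardt, Boyer, Marcos and Larzabal [1] studied this saturation in two models. For unstructured BM they derived a Bayesian bound that predicts it. For structured BM, where each atom is a kernel sampled with an unknown delay, they proposed the Bias-Correction Estimator (BiCE). It projects out the derivatives of the active atoms, which lowers the floor to the fourth moment of the mismatch but does not remove it. This leaves a basic question. For a given kernel, how many measurements remove the floor altogether?

Two lines of work bear on this question. The first constructs decoders. Off-grid convex programs succeed for separated atoms [4], [5], or for sums of exponentials [6], with logarithmic oversampling. Finite-rate-of-innovation methods recover noiseless streams for special kernels [7], [8]. These results do not give the threshold for a general kernel.

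The second line identifies thresholds with dimensions. For i.i.d. discrete-continuous sources the threshold is the information dimension [9]. For stationary sources, rates above the rate-distortion dimension suffice [10]. This dimension has been computed for Gaussian processes [11] and for rational filters driven by discrete-continuous noise [12]. A sharp threshold is known for $\psi^*$-mixing sources with regular marginals [13], [14]. That theory addresses the signal BMSE for compactly supported kernels. Its mixing hypothesis is restrictive, however: a Gaussian process satisfies it only if it is finitely dependent.

With a kernel of infinite support, all pulses interact. Every finite family of atoms and derivatives can be linearly independent while the infinite family is highly redundant. Our main step, Result 3.3, shows that such redundancy has only two sources: finite linear relations, and a frequency band that the atoms fill.

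Under the assumptions of Section II, this yields the formula for $d$. We prove saturation below $d$ in Result 4.2 and the matching achievability in Result 5.2. Result 5.3 gives a condition under which the amplitude floor above $d$ is zero. The results are information-theoretic: our estimator is not practical, and we do not treat the critical rate itself.

Section II defines the model, and Section III proves the dimension formula. Sections IV and V give the lower bound and the estimator. Section VI applies them to pulse streams.

We write $\ell^2$ for the real space $\ell^2(\mathbb Z)$, $T$ for the shift, $\delta_j$ for the unit impulses, and $[K]=\{1,\dots,K\}$. The operator $\mathbf 1_J$ keeps the sites in $J$. Lebesgue measure on $\mathbb T=[-\pi,\pi]$ is normalized to mass one. A *band* is any measurable symmetric subset of $\mathbb T$. A bounded even function is identified with the filter having that frequency response. The ideal filter of a band $B$ is $P_B$, and the orthogonal projector onto a subspace $M$ is $P_M$. The abbreviation w.h.p. means with probability tending to one as $K\to\infty$. Positive constants $c,C$ never depend on $K$. A ball of radius $t\sqrt K$ in $\mathbb R^j$ has volume at most $e^{\pi K}t^j$. For $\eta\le t$, it is covered by $(3t/\eta)^j$ balls of radius $\eta\sqrt K$.

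## II. COMPRESSED SENSING WITH STRUCTURED BM

### A. The CS framework

Each site $k\in\mathbb Z$ belongs to the support $\mathcal S$ with probability $\rho\in(0,1]$. An active site has an amplitude $\theta_k\sim\mathcal N(0,1)$ and a mismatch $e_k\in\mathbb R^p$, where $p\ge1$. An inactive site has $\theta_k=0$. We call these data the *mark* of the site. The marks are i.i.d., and amplitude and mismatch are independent. The samples and the measurements are

$$s=\sum_{k\in\mathcal S}\theta_kT^kh(e_k),\qquad y=\Psi s_{[K]}+\sigma z. \tag{1}$$

The $N\times K$ matrix $\Psi$ has i.i.d. $\mathcal N(0,1/N)$ entries, and $z$ is standard Gaussian. Both are independent of each other and of the marks. We let $N/K\to\alpha>0$.

The receiver knows $\Psi$, the priors and the map $h$, but not the marks. The optimal errors are

$$\mathrm{BMSE}_s=\frac1K\sum_{k\in[K]}\mathbb E\,\mathrm{Var}(s_k\mid y,\Psi),\qquad \mathrm{BMSE}_\theta=\frac1K\sum_{k\in[K]}\mathbb E\,\mathrm{Var}(\theta_k\mid y,\Psi).$$

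Since $y$ depends on the marks only through $s$,

$$\mathrm{BMSE}_\theta\ge m_\infty:=\mathbb E\,\mathrm{Var}(\theta_0\mid s). \tag{2}$$

### B. The BM model

The following assumptions hold throughout.

$\mathcal A_1$. The mismatch has a bounded positive density on a finite union $\mathcal E$ of disjoint bounded open boxes, called pieces. The map $h:\mathcal E\to\ell^2$ is real-analytic.

$\mathcal A_2$. There is a constant $C$ such that, for all $|\gamma|\le2$, all sequences $e_k\in\mathcal E$ and all finitely supported $a$,

$$\Big\|\sum_ka_kT^k\partial^\gamma h(e_k)\Big\|\le C\|a\|.$$

Each coordinate of the series in (1) then converges in mean square. By the Schur test, $\mathcal A_2$ holds whenever $\sum_j\sup_e|\partial^\gamma h(e)_j|<\infty$ for $|\gamma|\le 2$.

The structured BM of [1] corresponds to $p=1$ and $h(e)_j=\phi(e-j)$ for a kernel $\phi$. We keep this dependence exact, without a Taylor approximation.

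### C. The critical rate

Put $q=p+1$. An active site $k$ has $q$ *tangent vectors*, namely $T^kh(e_k)$ and $T^k\partial_ih(e_k)$ for $1\le i\le p$. Let $V_J$ be the span of the tangent vectors at the sites of a finite set $J$. Define

$$r(B)=\inf_{n\ge1}\frac1n\,\mathbb E\dim P_BV_{[n]},\qquad d=\inf_B\{1-|B|+r(B)\}. \tag{3}$$

By subadditivity, the first infimum is also a limit. Note that $r(B)$ involves only exact linear relations among finitely many vectors.

## III. DIMENSION OF THE MISMATCHED DICTIONARY

### A. Stationary subspaces

Consider closed subspaces of $(\ell^2)^q$, and operators between such spaces, that are functions of a stationary ergodic sequence. We call them *stationary* if they are shifted along with the sequence. Stationary operators are assumed to have a deterministic norm bound. The von Neumann dimension, or dimension per site, is

$$\operatorname{Dim}M=\mathbb E\operatorname{Tr}(\mathbf 1_{\{0\}}P_M).$$

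We recall its standard properties; see [15] for background.

*Lemma 3.1:* Let $M$, $M'$ and $A$ be stationary.

(a) If $M\subset M'$, then $\operatorname{Dim}M\le\operatorname{Dim}M'$, with equality only if $M=M'$ almost surely.

(b) $\operatorname{Dim}M=\operatorname{Dim}(M\cap\ker A)+\operatorname{Dim}\overline{AM}$.

(c) A random subspace $W\subset M$ supported in a fixed finite set $J$ satisfies $\mathbb E\dim W\le|J|\operatorname{Dim}M$.

(d) Let $A$ take values in $\ell^2$, and put $A_K=\mathbf 1_{[K]}A\mathbf 1_{[K]}$. For each $\varepsilon>0$ there is $c>0$ such that, w.h.p., at least $(\operatorname{Dim}\overline{\operatorname{ran}A}-\varepsilon)K$ singular values of $A_K$ exceed $c$.

**Proof** In (a), $P_{M'}-P_M$ is a projector, so it vanishes if its diagonal has mean zero.

For (b), the polar decomposition of $AP_M$ gives a stationary partial isometry $U$ from $M\ominus(M\cap\ker A)$ onto $\overline{AM}$. By stationarity, $U^\top U$ and $UU^\top$ have the same mean trace at site $0$.

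For (c), $\dim W=\operatorname{Tr}(\mathbf 1_JP_W)\le\operatorname{Tr}(\mathbf 1_JP_M)$.

For (d), the rows and columns of $A$ are square summable in mean. Hence $\mathbb E\|\mathbf 1_{[K]}A-A\mathbf 1_{[K]}\|_{\rm HS}^2=o(K)$. Together with the ergodic theorem, this gives

$$K^{-1}\operatorname{Tr}(A_KA_K^\top)^j\to\mathbb E\langle(AA^\top)^j\delta_0,\delta_0\rangle$$

in probability for every $j\ge1$. The empirical spectrum therefore converges weakly to a law with mass $\operatorname{Dim}\overline{\operatorname{ran}A}$ on $(0,\infty)$. □

### B. A reweighting lemma

The next lemma says that if $M$ nearly contains a space independent of it, then most of that space lives in a band which $M$ nearly fills. The proof uses a continuous, averaged form of the leverage reweighting of [16], which is related to Forster's scaling [17].

*Lemma 3.2:* Let $M\subset\ell^2$ be stationary, and let $\mu$ be the frequency response of the filter $\mathbb EP_{M^\perp}$. Let $W\subset\ell^2$ be a random subspace of bounded dimension, independent of $M$. For every $\lambda>0$ there is a deterministic band $F$ such that

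$$\mathbb E\dim P_{F^c}W\le\lambda,\qquad \lambda\int_F\mu\le\mathbb E\dim\big(W/(W\cap M)\big). \tag{4}$$

**Proof** Fix $R>0$. For an even function $u$ with $0\le u\le R$, let $G_u$ be the matrix of the form $v\mapsto\int e^{-u}|\hat v|^2$ in an orthonormal basis $v_1,\dots,v_m$ of $W$. The Cauchy–Binet formula gives

$$\det G_u=\frac1{m!}\int_{\mathbb T^m}\big|\det(\hat v_i(\omega_j))\big|^2e^{-\sum_ju(\omega_j)}\,d\omega .$$

By Hölder's inequality, the functional $\mathbb E\log\det G_u+\lambda\int u$ is convex. It is also continuous in $L^2$ on $\{0\le u\le R\}$, so it has a minimizer $u=u_R$ there.

Put $w=e^{-u/2}$ and $L=\mathbb E\sum_i|\hat f_i|^2$, where $(f_i)$ is an orthonormal basis of $wW$. The gradient of the functional is $\lambda-L$. Thus, almost everywhere,

$$L\ge\lambda\ \text{ on }\{u>0\},\qquad L\le\lambda\ \text{ on }\{u<R\}. \tag{5}$$

Let $Q_u$ project onto $(wM)^\perp=w^{-1}M^\perp$, and let $\mu_u$ be the response of $\mathbb EQ_u$. The trace of $Q_uP_{wW}$ is at most its rank, which is $\dim(W/(W\cap M))$. Independence and (5) give

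$$\mathbb E\dim\big(W/(W\cap M)\big)\ge\int L\mu_u\ge\lambda\int_{\{u>0\}}\mu_u. \tag{6}$$

We claim that $\mu_u$ can be replaced by $\mu$ in the last integral. Let $f=P_{\{u=0\}}\delta_0$. Since $w^{-1}f=f$ and $w^{-1}\ge1$,

$$\langle Q_uf,f\rangle=\sup_{g\in M^\perp\setminus\{0\}}\frac{\langle g,f\rangle^2}{\|w^{-1}g\|^2}\le\langle P_{M^\perp}f,f\rangle .$$

Hence $\int_{\{u=0\}}\mu_u\le\int_{\{u=0\}}\mu$. Lemma 3.1(b) gives $\int\mu_u=\int\mu$, and the claim follows.

Now let $R\to\infty$ along a sequence for which $e^{-u_R}$ has a weak-* limit $a$. Set $F=\{a=0\}$. Then $\int_Fe^{-u_R}\to0$, so $|F\cap\{u_R=0\}|\to0$. With (6) and the claim, this proves the second inequality in (4).

Let $G_R^-$ be the matrix of the form with weight $e^{-u_R}\mathbf 1_{\{u_R<R\}}$. Both $G_{u_R}$ and $G_R^-$ converge to the matrix $G$ of the form with weight $a$. The rank of $G$ is $\dim P_{F^c}W$. For $t>0$, (5) yields

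$$\lambda\ge\int_{\{u_R<R\}}L=\mathbb E\operatorname{Tr}(G_{u_R}^{-1}G_R^-)\ge\mathbb E\operatorname{Tr}\big((G_{u_R}+tI)^{-1}G_R^-\big).$$

The last term tends to $\mathbb E\operatorname{Tr}((G+tI)^{-1}G)$. Letting $t\to0$ proves the first inequality. □

### C. The dimension formula

*Result 3.3:* Let $(U_k)_{k\in\mathbb Z}$ be i.i.d. $q$-tuples of vectors in $\ell^2$, for any $q\ge1$. Suppose that the operator $A$ with columns $T^kU_{k,i}$ has a deterministic norm bound. Let $M$ be its closed range and $V_J$ the span of its columns at sites in $J$. With $r$ as in (3),

$$\operatorname{Dim}M=\inf_B\{1-|B|+r(B)\}.$$

In particular, the tangent vectors span a space of dimension $d$ per site.

**Proof** For any band $B$, the kernel of $P_BA$ contains a space of dimension $qn-\dim P_BV_{[n]}$ supported in $[n]$. Lemma 3.1(b),(c) give $\operatorname{Dim}\overline{P_BM}\le r(B)$. Since $M\subset\operatorname{ran}P_{B^c}\oplus\overline{P_BM}$, the upper bound follows. The lower bound takes four steps.

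*1) Removing the tail.* Let $\mu$ be the response of $\mathbb EP_{M^\perp}$, and now put $B=\{\mu>0\}$. As $\mathbb E\|P_{M^\perp}P_{B^c}\delta_j\|^2=0$ for every $j$, the space $M$ contains $\operatorname{ran}P_{B^c}$ almost surely. Let $\tilde A=P_BA$, with closed range $\tilde M$. Then $M=\operatorname{ran}P_{B^c}\oplus\tilde M$, so

$$\operatorname{Dim}M=1-|B|+\operatorname{Dim}\tilde M. \tag{7}$$

For finite $J$, let $O_J$ be the closed span of the columns of $\tilde A$ outside $J$. The projector onto $\bigcap_JO_J$ is tail measurable, hence deterministic by Kolmogorov's zero-one law. By stationarity it commutes with $T$, so it equals $P_E$ for a band $E\subset B$. Since $\operatorname{ran}P_E\subset M$, we have $\mu=0$ on $E$. Thus $|E|=0$ and $\bigcap_JO_J=\{0\}$.

Let $\mathcal R=\overline{\operatorname{ran}\tilde A^\top}$, so that $\operatorname{Dim}\mathcal R=\operatorname{Dim}\tilde M$. The space $C_J=\tilde A^\top(O_J^\perp)$ is contained in $\mathcal R$, is supported in $J$, and increases with $J$. The union of the spaces $O_J^\perp$ is dense in $\ell^2$, so the union of the $C_J$ is dense in $\mathcal R$. Therefore

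$$\mathbb E\operatorname{Tr}(\mathbf 1_{\{0\}}P_{C_{[-n,n]}})\uparrow\operatorname{Dim}\mathcal R .$$

Let $J$ be a long interval. Sum the diagonal of $P_{C_J}$ over the sites $k$ with $k+[-n,n]\subset J$, and then let $n$ grow. This gives

$$\mathbb E\dim C_J\ge|J|\operatorname{Dim}\mathcal R-o(|J|). \tag{8}$$

*2) Thinning.* Fix an integer $m\ge2$ and give the sites independent uniform colors in $[m]$. Let $\Pi$ delete the sites of color $1$. Put $\beta=\operatorname{Dim}\overline{\Pi\mathcal R}\le\operatorname{Dim}\tilde M$. Let $V$ and $O_J^-$ be the closed spans of the columns of $\tilde A\Pi$ inside and outside $J$, respectively.

The operator $P_{O_J^\perp}\tilde A\Pi$ has the same rank as its transpose, so

$$\dim\big(V/(V\cap O_J)\big)=\dim\Pi C_J.$$

Lemma 3.1(b),(c) give $\mathbb E\dim(C_J\cap\ker\Pi)\le|J|(\operatorname{Dim}\mathcal R-\beta)$. By (8), $\mathbb E\dim\Pi C_J\ge\beta|J|-o(|J|)$.

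In the same way, $V/(V\cap O_J^-)$ has the dimension of $\Pi\tilde A^\top((O_J^-)^\perp)$. This is a subspace of $\overline{\Pi\mathcal R}$ supported in $J$, so its mean dimension is at most $\beta|J|$. Since $O_J^-\subset O_J$, the space $W=V\cap O_J$ satisfies

$$\mathbb E\dim(V/W)\le\beta|J|,\qquad \mathbb E\dim\big(W/(V\cap O_J^-)\big)=o(|J|). \tag{9}$$

*3) Resampling.* Let $(U_k')$ be a copy of $(U_k)$, independent of it and of the colors. Outside $J$, replace $U_k$ by $U_k'$ one color at a time. This produces exterior spans $O^{(0)}=O_J,O^{(1)},\dots,O^{(m)}$.

Both $O^{(i-1)}$ and $O^{(i)}$ contain the closed span $O^{(i),-}$ of their common columns of colors other than $i$. The triple $(V,O^{(i-1)},O^{(i),-})$ has the law of $(V,O_J,O_J^-)$. By (9), $O^{(i)}$ contains a subspace of $V\cap O^{(i-1)}$ of mean codimension $o(|J|)$. Adding these $m$ codimensions shows that $W\cap O^{(m)}$ has mean codimension $o(|J|)$ in $W$.

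Let $M'$ be the space $M$ built from $(U'_k)$. It is independent of $W$, and it contains $P_BM'$ and hence $O^{(m)}$. Thus

$$\mathbb E\dim\big(W/(W\cap M')\big)=o(|J|).$$

*4) Choosing the band.* Apply Lemma 3.2 to $W$ and $M'$ with $\lambda=|J|/m$. It gives bands $F_J$ with $\int_{F_J}\mu\to0$. Since $\mu>0$ on $B$, we have $|F_J\cap B|\to0$. Put $B_J=B\setminus F_J$. Restoring the columns of color $1$,

$$\mathbb E\dim P_{B_J}V_J\le\frac{q|J|}m+\mathbb E\dim(V/W)+\mathbb E\dim P_{F_J^c}W\le\Big(\beta+\frac{q+1}m\Big)|J|.$$

By (3) and (7),

$$1-|B_J|+r(B_J)\le\operatorname{Dim}M+\frac{q+1}m+o(1).$$

Let $|J|\to\infty$ and then $m\to\infty$. □

## IV. BAYESIAN LOWER BOUND BELOW THE CRITICAL RATE

### A. Localization of the marks

Given $\varepsilon>0$, call an active site *regular* if $1/\tau<|\theta_k|<\tau$, and *irregular* otherwise. Choose $\tau$ so that a site is irregular with probability at most $\varepsilon/q$. Let $A^\circ$ have the columns $T^kh(e_k)$ and $\theta_kT^k\partial_ih(e_k)$ at regular sites, and zero columns elsewhere. The deleted tangent vectors have density at most $\varepsilon$. Result 3.3 and Lemma 3.1(b) therefore give

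$$\operatorname{Dim}\overline{\operatorname{ran}A^\circ}\ge d-\varepsilon. \tag{10}$$

Partition the set of regular marks into finitely many boxes of side at most $\zeta$, called *cells*. Let $x\in\mathbb R^n$, with $n\le qK$, list the regular marks in $[K]$. Given the regular sites and their cells, $x$ lies in a product $Q$ of cells and has density at most $C_\zeta^K$.

Let $f(x)$ be the contribution of these sites to $s_{[K]}$. At the true $x$, the Jacobian $Df(x)$ is $A_K^\circ$ restricted to the regular sites. Integrating $\mathcal A_2$ along segments gives

$$\|Df(x)\|\le C,\qquad\|Df(x)-Df(x')\|\le C\zeta\qquad(x,x'\in Q), \tag{11}$$

where $C$ does not depend on $\zeta$.

*Lemma 4.1:* Let $Q\subset\mathbb R^n$ be convex, and let a matrix $H$ have at least $t$ singular values not smaller than $c\le1$. Let the rows of $Z$ be an orthonormal basis of the orthogonal complement of its $t$ leading right singular vectors. If $F$ is $C^1$ and $\|DF-H\|\le c/2$ on $Q$, then

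$$\|(F(x),Zx)-(F(x'),Zx')\|\ge\tfrac c2\|x-x'\|\qquad(x,x'\in Q).$$

**Proof** Put $v=x-x'$. Then $\|(Hv,Zv)\|\ge c\|v\|$ and $\|F(x)-F(x')-Hv\|\le\frac c2\|v\|$. □

### B. Saturation of the BMSE

*Result 4.2:* Assume $\mathcal A_1$, $\mathcal A_2$ and $\alpha<d$. There is $c>0$ such that, for all $\sigma\ge0$,

$$\liminf_{K\to\infty}\mathrm{BMSE}_s\ge c,\qquad\liminf_{K\to\infty}\mathrm{BMSE}_\theta\ge c.$$

The same bounds hold if the receiver knows the support.

**Proof** Choose $\varepsilon<\rho/2$ with $\alpha<d-4\varepsilon$, and put $m=\lfloor\varepsilon K\rfloor$. Reveal to the receiver the noise, the support, the cells, the irregular marks and all marks outside $[K]$. The remaining observation is $\Psi f(x)$.

Let $G$ be the value of $Df$ at the center of $Q$. By (10), (11) and Lemma 3.1(d), there is $c_1\in(0,1]$ with the following property. For every small enough $\zeta$, w.h.p. $G$ has at least $(d-2\varepsilon)K$ singular values above $c_1$. W.h.p. there are also at least $m$ regular sites in $[K]$.

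We define a target $g(x)\in\mathbb R^m$. For the amplitude bound, $g$ lists the first $m$ regular amplitudes. For the signal bound, it lists the coordinates of $f(x)$ along the $m$ leading left singular vectors of $G$. In each case it suffices to bound from below the error in estimating $g$. The Jacobian $H_1$ of $g$ at the center has $m$ singular values in $[c_1,C]$.

The restriction of $G$ to $\ker H_1$ still has at least $(d-3\varepsilon)K$ singular values above $c_1$, and it is independent of $\Psi$. An $N\times N'$ matrix with i.i.d. $\mathcal N(0,1/N)$ entries and $N'/N\to a>1$ has, w.h.p., all its singular values within $1+o(1)$ of $\sqrt a$ [20]. Hence, w.h.p., $\|\Psi\|\le C$ and the restriction of $\Psi G$ to $\ker H_1$ has $N$ singular values bounded below.

The matrix $H$ obtained by stacking $\Psi G$ and $H_1$ is block triangular with respect to $\ker H_1\oplus(\ker H_1)^\perp$. It therefore has $N+m$ singular values above some $c_2\in(0,1]$ that does not depend on $\zeta$. By (11), we can now fix $\zeta$ so small that Lemma 4.1 applies to $F=(\Psi f,g)$ with $t=N+m$.

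The map $x\mapsto(\Psi f(x),g(x),Zx)$ takes values in $\mathbb R^n$ and has a $(2/c_2)$-Lipschitz inverse. Its value therefore has conditional density at most $C^K$. Moreover, $(\Psi f(x),Zx)$ stays in a ball of radius $C\sqrt K$. For any estimator $\hat g$, integrating first in the variable $g$ gives the conditional bound

$$\mathbb P\big(\|g(x)-\hat g(\Psi f(x))\|\le b\sqrt K\big)\le C^Kb^m.$$

For a small fixed $b>0$, this tends to zero. Thus the squared error exceeds $b^2K$ w.h.p. □

## V. ESTIMATION ABOVE THE CRITICAL RATE

### A. Principle and description of the estimator

Formula (3) suggests how to encode the signal. Outside $B$ we encode the waveform, and inside $B$ we encode finite blocks of pulses modulo their relations.

*Lemma 5.1:* Let $d'>d$ and $\varepsilon>0$. For every small enough $\eta$ and all large $K$, there is a deterministic set $\mathcal C\subset\mathbb R^K$ such that

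$$|\mathcal C|\le\eta^{-d'K},\qquad\mathbb P\big(\operatorname{dist}(s_{[K]},\mathcal C)>\eta\sqrt K\big)\le\varepsilon.$$

**Proof** See Appendix VIII-A. □

The estimator has two stages.

1. Choose $\hat s\in\mathcal C$ minimizing $\|y-\Psi\hat s\|$. This is the compression-based decoder of [18].
2. Compute $\hat\theta_k=g(\hat s_{k-w},\dots,\hat s_{k+w})$ for a fixed Lipschitz function $g$.

Like the BiCE, the second stage is a post-processing layer that can follow any accurate estimator of the signal. The first stage takes time exponential in $K$.

### B. The BMSE at vanishing noise

*Result 5.2:* Assume $\mathcal A_1$, $\mathcal A_2$ and $\alpha>d$. Then

$$\lim_{\sigma\to0}\limsup_{K\to\infty}\mathrm{BMSE}_s=0,\qquad\lim_{\sigma\to0}\limsup_{K\to\infty}\mathrm{BMSE}_\theta=m_\infty .$$

**Proof** Take $d<d'<\alpha$, a codebook from Lemma 5.1, and $\sigma\le\eta$. Outside an event of probability $\varepsilon+o(1)$, the codeword nearest to $s_{[K]}$ has residual at most $C\eta\sqrt K$. Then $\|\Psi(\hat s-s_{[K]})\|\le C\eta\sqrt K$, with $C$ depending only on $\alpha$.

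For fixed $v\ne0$, the chi-square bound gives $\mathbb P(\|\Psi v\|\le t\|v\|)\le(\sqrt e\,t)^N$. The probability that some codeword farther than $\varepsilon\sqrt K$ from $s_{[K]}$ satisfies the preceding inequality is therefore at most $\eta^{-d'K}(C\eta/\varepsilon)^N$. For small $\eta$ this tends to zero. Hence

$$\mathbb P\big(\|\hat s-s_{[K]}\|>\varepsilon\sqrt K\big)\le\varepsilon+o(1).$$

Project $\hat s$ onto the ball of radius $\varepsilon^{-1/4}\sqrt K$, and put $Y_K=\|s_{[K]}\|^2/K$. The mean square error per sample is then at most

$$\varepsilon^2+4\sqrt\varepsilon+4\,\mathbb E[Y_K;\,Y_K>\varepsilon^{-1/2}]+o(1).$$

The $Y_K$ are averages of identically distributed integrable variables, so they are uniformly integrable. Letting $\varepsilon\to0$ proves the first limit.

Martingale convergence and $L^2$ approximation give a bounded Lipschitz $g$ for which $\mathbb E(\theta_0-g(s_{-w},\dots,s_w))^2$ is arbitrarily close to $m_\infty$. Replacing $s$ by $\hat s$ changes the vector of outputs by at most $\sqrt{2w+1}\,\mathrm{Lip}(g)\|\hat s-s_{[K]}\|$. Setting the $2w$ boundary outputs to zero costs $o(1)$ per site. With (2), this proves the second limit. □

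### C. Exact identification of the amplitudes

We call the dictionary *free* if it has the following two properties.

$\mathcal F_1$. For every finite $J$ and every band $B$ of positive measure, the vectors $P_BT^k\partial^\gamma h(e_k)$, with $k\in J$ and $|\gamma|\le2$, are linearly independent for almost all $(e_k)_{k\in J}$.

$\mathcal F_2$. For almost every $e$, the span of $h(e),\partial_1h(e),\dots,\partial_ph(e)$ contains $T^jh(e')$ only when $(j,e')=(0,e)$.

*Result 5.3:* Assume $\mathcal A_1$, $\mathcal A_2$ and that the dictionary is free. Then $d=\min\{1,(p+1)\rho\}$. If $(p+1)\rho<1$, all marks are almost surely measurable functions of $s$, so $m_\infty=0$.

**Proof** See Appendix VIII-B. □

*Remark 5.4:* For a free dictionary and $\alpha<1$, the amplitude floor is therefore zero when $\alpha>(p+1)\rho$ and positive when $\alpha<(p+1)\rho$. Each mismatch parameter costs one measurement per active atom. Once $(p+1)\rho\ge1$, the BMSE saturates at every compressive rate, as it does for the unstructured BM of [1].

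## VI. APPLICATION TO THE COMPRESSIVE SAMPLING OF PULSE STREAMS

Let $p=1$ and $h(e)_j=\phi(e-j)$. The delay lies in $(-\Delta,\Delta)$, where $0<\Delta\le1/2$. Finitely many points may be removed from this interval to form the pieces.

### A. Sinc and Gaussian kernels

*Result 6.1:* Let $\phi(t)=\sin(\pi t)/(\pi t)$, or $\phi(t)=e^{-at^2}$ with $a>0$, and let $\alpha<1$. Both BMSEs saturate if $\alpha<2\rho$. Both tend to zero, in the sense of Result 5.2, if $\alpha>2\rho$.

**Proof** We check $\mathcal A_1$, $\mathcal A_2$ and freeness. Distinct pairs $(k,e)$ give distinct positions $t=k+e$. For freeness it thus suffices to show that the atoms and their first two derivatives, at any distinct positions, are independent on every band of positive measure.

For the sinc kernel, $T^kh(e)$ has Fourier transform $e^{-i\omega t}$ on $\mathbb T$. Its power series in the delay proves analyticity, and proves $\mathcal A_2$ with constant $\pi^2e^{\pi\Delta}$. The functions $\omega^\gamma e^{-i\omega t}$ are analytic and linearly independent, so they remain independent on every such band.

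For the Gaussian kernel, rapid decay gives $\mathcal A_1$ and $\mathcal A_2$. A finite combination of atoms and derivatives has an analytic Fourier transform. If it vanishes on a band of positive measure, all its samples vanish. These samples have the form $e^{-aj^2}\sum_iP_i(j)e^{2at_ij}$ with polynomials $P_i$, so every $P_i$ is zero. Derivatives of different orders contribute polynomials of different degrees, so all coefficients are zero.

Results 4.2, 5.2 and 5.3 now apply. □

### B. Compactly supported kernels

*Result 6.2:* Let $\phi$ be compactly supported, with $\mathcal A_1$, $\mathcal A_2$ and $h'\not\equiv0$. Then $d=r(\mathbb T)<2\rho$ and $m_\infty>0$ for every $\rho>0$. In particular, with a B-spline of positive degree the amplitude BMSE saturates at every rate $\alpha$.

**Proof** A nonzero trigonometric polynomial has finitely many zeros. Hence $r(B)=r(\mathbb T)\le1$ whenever $|B|>0$, and $d=r(\mathbb T)$.

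Let $j_0$ be the largest index for which $h'(\cdot)_{j_0}\not\equiv0$. Choose an open interval of delays on which this coordinate does not vanish. With positive probability, all sites of $[n]$ are active with delays in that interval. Their vectors $T^kh'(e_k)$ are then independent, because their last nonzero coordinates differ.

The contribution of these sites depends on $2n$ parameters but occupies only $n+O(1)$ samples. For large $n$ its differential has a kernel, which proves $r(\mathbb T)<2\rho$. By the independence just noted, every nonzero kernel vector changes some amplitude. On an open set of constant rank, the amplitudes thus vary along every fiber. The prior density is positive there. By Fubini's theorem the amplitudes are not almost surely determined by $s$, even given all other marks. Stationarity gives $m_\infty>0$. □

This agrees with the noiseless guarantees of [8], which bound the number of pulses in each window. A Bernoulli stream contains arbitrarily long runs of active sites.

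For the triangular kernel $\phi(t)=(1-|t|)_+$, the tangent vectors at $k$ span $\delta_k$ and one of $\delta_{k\pm1}$, according to the sign of $e_k$. With a symmetric delay prior, counting the covered samples gives

$$d_{\rm tri}=1-(1-\rho)(1-\rho/2)^2 .$$

### C. The role of the band

The infimum in (3) can be attained at a proper band. Take $h=P_{B_0}h_{\rm tri}+P_{B_0^c}h_{\rm sinc}$ with $0<|B_0|<1$ and a symmetric prior. Then $r(B)=2\rho$ if $|B\setminus B_0|>0$, and $r(B)=d_{\rm tri}$ for every other band of positive measure. Hence

$$d=\min\{1,\ 2\rho,\ 1-|B_0|+d_{\rm tri}\}.$$

For $\rho=0.4$ and $|B_0|=0.9$, this gives $d=0.716$. The signal is recoverable below its rate of innovation $0.8$, although every finite family of tangent vectors is independent.

The formula also covers filtered sparse sources without mismatch. Let $h$ be constant, with a bounded Fourier transform that is nonzero exactly on a band $\Omega$. Then $r(B)=\rho$ if $|B\cap\Omega|>0$, and $r(B)=0$ otherwise. Thus $d=\min\{\rho,|\Omega|\}$. The cases $h=\delta_0$ and $\rho=1$ agree with the dimensions in [9] and [11].

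## VII. CONCLUSIONS

For Gaussian sensing of a Bernoulli–Gaussian stream under $\mathcal A_1$ and $\mathcal A_2$, the signal BMSE has a sharp saturation threshold. It is determined by the finite linear relations that the atoms and their derivatives satisfy on frequency bands. Above the threshold, compression adds nothing to the amplitude floor. What remains is zero for free dictionaries with $(p+1)\rho<1$, and positive for the compactly supported kernels of Result 6.2. We have not determined the behavior at $\alpha=d$, characterized all dictionaries with $m_\infty=0$, or given an efficient decoder.

## VIII. APPENDIX

### A. Proof of Lemma 5.1

Choose $B$, $n$ and $\kappa>0$ such that

$$1-|B|+n^{-1}\mathbb E\dim P_BV_{[n]}+(q+2)\kappa<d'.$$

Constants below do not depend on $\eta$. Split $s=s'+s''$ by replacing $h$ in (1) with $P_{B^c}h$ and $P_Bh$, respectively.

The process $s'$ has a bounded spectral density that vanishes on $B$. By Szegő's theorem [21], the eigenvalues of its $K\times K$ covariance are asymptotically distributed as the values of this density. All but the largest $(1-|B|+\kappa)K$ of them thus have sum $o(K)$. So $s'_{[K]}$ is within mean square distance $o(K)$ of a fixed subspace of at most that dimension. With probability at least $1-\varepsilon/2$, it lies within $2\eta\sqrt K$ of a net of size $C^K\eta^{-(1-|B|+\kappa)K}$.

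The process $s''$ is a sum of translates, by multiples of $n$, of independent copies of

$$Y=\sum_{k\in\mathcal S\cap[n]}\theta_kT^kP_Bh(e_k).$$

Fix the support and the pieces in the block. Then $Y$ is analytic in the marks, and its differential has rank $\dim P_BV_{[n]}$ almost surely. By analyticity, this rank is constant on an open set of full measure. Apply the constant rank theorem on compact subsets. Outside an event of probability $\kappa$, $Y$ then lies in one of finitely many Lipschitz images of cubes, and the dimension of that cube is $\dim P_BV_{[n]}$.

Define a label $\xi$ that records the cube and a cell of side $\eta$ in it. On the exceptional event, let $\xi$ instead record the support, the pieces and all marks to precision $\eta$. Its entropy and distortion satisfy

$$H(\xi)\le(\mathbb E\dim P_BV_{[n]}+qn\kappa)\log(1/\eta)+C,\qquad\mathbb E\|Y-\mathbb E[Y\mid\xi]\|^2\le C\eta^2 .$$

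Replace each block that meets $[K]$ by its conditional mean given its label. The errors are independent and centered, so their sum has mean squared norm at most $C\eta^2K$. The other blocks contribute energy $o(K)$ to $[K]$, because $\mathbb E\|P_Bh(e)\|^2<\infty$. By the law of large numbers, the string of labels lies w.h.p. in a fixed set of size at most $\exp((H(\xi)+1)\lceil K/n\rceil)$.

Add the two codebooks and apply Markov's inequality. For large $K$ we obtain at most $C^K\eta^{-(d'-\kappa)K}$ points, one of which is within $C\eta\sqrt K$ of $s_{[K]}$ with probability at least $1-\varepsilon$. Rescale $\eta$ by a constant. For small $\eta$, the factor $C^K$ is at most $\eta^{-\kappa K}$. □

### B. Proof of Result 5.3

By $\mathcal F_1$, $r(B)=q\rho$ whenever $|B|>0$, so $d=\min\{1,q\rho\}$. Suppose from now on that $q\rho<1$. Let $M$ be the closed span of all tangent vectors, and $O_J$ the closed span of those outside $J$. Steps 2 and 3 are probabilistic counterparts of the tangent-space arguments used for secant varieties [19].

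*1) Independence modulo the exterior.* As in the proof of Result 3.3, $\bigcap_JO_J=\operatorname{ran}P_E$ for a deterministic band $E$. Apply Result 3.3 to the tangent vectors filtered by $P_{E^c}$. This gives

$$q\rho=\operatorname{Dim}M=|E|+\min\{1-|E|,q\rho\}.$$

Hence $|E|=0$, and $\bigcap_JO_J=\{0\}$.

Next, select each inactive site independently with a small probability. Give it a fresh mismatch and the new vectors $T^k\partial^\gamma h(e_k)$ for $|\gamma|\le2$. Choose the probability so that the total density of vectors stays below one. By $\mathcal F_1$ and Result 3.3, the dimension of the span increases by exactly the density of the new vectors. Apply Lemma 3.1(a),(b) to their projections onto $M^\perp$. Almost surely, the new vectors satisfy no finite linear relation modulo $M$.

Condition on all sites of a finite set $J$ being selected. This event has positive probability and is independent of the exterior, and on it $M=O_J$. We conclude that, for almost every exterior and almost every $(e_k)_{k\in J}$,

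$$\{T^k\partial^\gamma h(e_k):k\in J,\ |\gamma|\le2\}\ \text{ is independent modulo }O_J. \tag{12}$$

In particular, almost surely $M$ is the direct sum of $V_J$ and $O_J$ for every finite $J$. Each $u\in M$ therefore has well-defined components $u_k\in V_{\{k\}}$. If they all vanish, then $u\in\bigcap_JO_J$, so $u=0$.

*2) The only atoms in $M$ are the active ones.* Suppose $u=T^jh(e')\in M$. By $\mathcal F_2$, $u\ne0$. If $u$ has just one nonzero component $u_k$, then $u=u_k$, and $\mathcal F_2$ gives $(j,e')=(k,e_k)$. We show that almost surely no atom in $M$ has two nonzero components.

Fix a pair $J$ of active sites and all exterior marks. Let $P$ project onto $O_J^\perp$. On the open, full-measure set of $e_J=(e_k)_{k\in J}$ where (12) holds, define

$$G(e_J,a,b)=\sum_{k\in J}PT^k\big(a_kh(e_k)+b_k\cdot\nabla h(e_k)\big).$$

Divide the parameters with both $(a_k,b_k)\ne0$ into four manifolds. For each $k$, either $b_k\ne0$, or $b_k=0$ and $a_k\ne0$. By (12), a vector $(\dot e,\dot a,\dot b)$ in the kernel of $DG$ satisfies

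$$\dot a_k=0,\qquad a_k\dot e_k+\dot b_k=0,\qquad b_k\dot e_k^\top+\dot e_kb_k^\top=0\qquad(k\in J).$$

If the vector is tangent to one of the four manifolds, these equations force it to vanish. Thus $G$ is locally bi-Lipschitz on each manifold.

The set of all projected atoms $PT^jh(e')$ has Hausdorff dimension at most $p$. So does its preimage in each manifold. The projection of these preimages onto $e_J\in\mathbb R^{2p}$ is Lebesgue null, and the true $e_J$ avoids it almost surely. There are countably many pairs $J$, which completes this step.

*3) The signal determines $M$.* Let $X$ and $X'$ be two sequences of marks drawn conditionally independently given $s$. Their joint law is stationary. Almost every ergodic component has the i.i.d. prior as both marginals, because that prior is ergodic, and satisfies $s(X)=s(X')$ almost surely. Fix such a component. Let $M$ and $M'$ be the two tangent spans, and put $D=\operatorname{Dim}\overline{M+M'}$. We show that $D\le q\rho$.

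Apply the localization of Section IV-A to both sequences. It gives vectors $x\in\mathbb R^n$ and $x'\in\mathbb R^{n'}$, and maps $f$ and $f'$. W.h.p. the following statements hold:

- $n\ge(q\rho-2\varepsilon)K$ and $n+n'\le(2q\rho+\varepsilon)K$;
- the irregular marks in $[K]$ have at most $3\varepsilon K$ coordinates in total;
- both amplitude vectors on $[K]$ have norm at most $2\sqrt K$.

The operator $[A^\circ(X),-A^\circ(X')]$ has closed range of dimension at least $D-2\varepsilon$. By Lemma 3.1(d) and (11), we can fix a small $\zeta$ with the following property. W.h.p., Lemma 4.1 applies on $Q\times Q'$ to $F(x,x')=f(x)-f'(x')$, with $t\ge(D-3\varepsilon)K$ and $H$ the Jacobian at the center.

Let $0<\eta<1$. Constants below do not depend on $\eta$. Within $[K]$, record both supports, the cells, and the irregular marks rounded to precision $\eta$ inside their pieces. On the events above, there are at most $C^K\eta^{-3\varepsilon K}$ possible records.

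The sites outside $[K]$ contribute mean energy $o(K)$ to either signal on $[K]$. By $\mathcal A_2$, rounding changes either signal by at most $C\eta\sqrt K$. Since the two signals agree, w.h.p.

$$\|F(x,x')-v\|\le C\eta\sqrt K, \tag{13}$$

where $v$ is determined by the record.

For each record, cover $Z(Q\times Q')$ by balls of radius $\eta\sqrt K$. This set lies in dimension $n+n'-t\le(2q\rho-D+4\varepsilon)K$. By Lemma 4.1, the solutions of (13) are covered by $C^K\eta^{-(2q\rho-D+4\varepsilon)K}$ balls of radius $C\eta\sqrt K$.

Project these balls onto $x$, and take the union over all records compatible with a given set of regular sites of $X$. W.h.p. $x$ lies in the resulting set. That set depends only on the regular sites of $X$ and has volume at most

$$C^K\eta^{\,n-(2q\rho-D+7\varepsilon)K}\le C^K\eta^{(D-q\rho-9\varepsilon)K}.$$

Given those sites, $x$ has density at most $C^K$. If $D>q\rho+9\varepsilon$, a small fixed $\eta$ makes the probability of this set tend to zero, a contradiction. As $\varepsilon$ is arbitrary, $D\le q\rho$. Lemma 3.1(a) now gives $M=M'$ almost surely.

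*4) Recovering the marks.* By Steps 2 and 3, $X$ and $X'$ have the same support and the same active mismatches. They were drawn conditionally independently given $s$, so these quantities are functions of $s$.

If site $0$ is active, (12) provides $g\in\ell^2$, depending only on the support and the mismatches, such that $\langle g,T^kh(e_k)\rangle=\mathbf 1_{\{k=0\}}$ for all $k\in\mathcal S$. Conditionally on the support and the mismatches, $\mathcal A_2$ gives

$$\mathbb E\big|\langle\mathbf 1_{[-n,n]}g,s\rangle-\theta_0\big|^2\le C\|g-\mathbf 1_{[-n,n]}g\|^2\to0 .$$

Hence $\theta_0$ is a function of $s$, and by stationarity so is every amplitude. □

## REFERENCES

[1] S. Bernhardt, R. Boyer, S. Marcos, and P. Larzabal, "Compressed sensing with basis mismatch: Performance bounds and sparse-based estimator," *IEEE Trans. Signal Process.*, 2016, doi:10.1109/TSP.2016.2544742.

[2] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

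[3] Y. Chi, L. Scharf, A. Pezeshki, and A. R. Calderbank, "Sensitivity to basis mismatch in compressed sensing," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[4] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] C. Poon, N. Keriven, and G. Peyré, "The geometry of off-the-grid compressed sensing," arXiv:1802.08464.

[6] J.-F. Cai, X. Qu, W. Xu, and G.-B. Ye, "Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction," *Appl. Comput. Harmon. Anal.*, vol. 41, 2016.

[7] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[8] P. L. Dragotti, M. Vetterli, and T. Blu, "Sampling moments and reconstructing signals of finite rate of innovation: Shannon meets Strang–Fix," *IEEE Trans. Signal Process.*, vol. 55, 2007.

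[9] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[10] F. E. Rezagah, S. Jalali, E. Erkip, and H. V. Poor, "Compression-based compressed sensing," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[11] B. C. Geiger and T. Koch, "On the information dimension of stochastic processes," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[12] M.-A. Charusaie, S. Rini, and A. Amini, "ARMA processes with discrete-continuous excitation: Compressibility beyond sparsity," arXiv:2406.06349.

[13] S. Jalali and H. V. Poor, "Universal compressed sensing for almost lossless recovery," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[14] Y. Gutman and A. Śpiewak, "Optimal compressed sensing for mixing stochastic processes," arXiv:2507.23175.

[15] W. Lück, *$L^2$-Invariants: Theory and Applications to Geometry and K-Theory*. Springer, 2002.

[16] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

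[17] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[18] S. Jalali and A. Maleki, "From compression to compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 40, 2016.

[19] L. Chiantini and C. Ciliberto, "Weakly defective varieties," *Trans. Amer. Math. Soc.*, vol. 354, 2002.

[20] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.

[21] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.
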